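# Overlap Graph Clustering without Pure Nodes

Claude

*Autonomous unpublished manuscript*

***Abstract*— Suppose two nodes are joined with probability $p$ if they share a community and with probability $q<p$ otherwise. Ray, Ghaderi, Sanghavi and Shakkottai recover the communities exactly when each has many pure nodes, which belong to no other community, and they leave open the case without pure nodes. We give a polynomial-time algorithm whose recovery guarantee contains theirs and needs no pure nodes. Memberships need not be random, and the number of communities may grow. A community instead needs a margin against outsiders and a few *pure pairs*, that is, pairs of members whose common neighborhood in the noiseless graph is essentially that community. These two conditions suffice in dense graphs, in graphs of logarithmic degree, and at every density if each node has boundedly many memberships. The number of pure pairs is optimal up to a constant. In dense graphs the margin is optimal up to a factor $O(\sqrt{\log n})$ under the planted clique conjecture.**

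## I. Introduction

Nodes of social and biological networks usually belong to several groups at once. The simplest block model for this situation joins two nodes with probability $p$ if they share a community, and with probability $q<p$ otherwise. Ray et al. [1, Theorem 2] give exact recovery in this model for deterministic memberships. They require that no community is nearly contained in another and that each has many *pure nodes*. They list recovery without pure nodes as future work.

There are two obstacles. First, the model is Boolean, so the expected adjacency matrix can have rank exponential in the number of communities. The low-rank geometry used for mixed membership models is therefore unavailable. Second, even without noise, the communities form a cover of a graph by cliques, and such covers need not be unique.

Uniqueness is decided by pairs of nodes. Two mixed nodes can single out a community because their other communities do not meet outside it. In a sparse graph, however, one pair carries almost no information. We therefore separate finding from deciding. A convex program successively removes solutions until it has produced a list that contains every community, possibly along with spurious sets. Pure pairs then identify the true communities in the list.

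**Contributions:** Let $\sigma^2=p(1-q)/(p-q)^2$, and let $\bar\alpha$ be the largest community size.

- We recover all communities when each has $C\sigma^2\log n$ pure pairs and a margin $\Delta$, meaning that every outsider shares no community with at least $\Delta$ of its members. With boundedly many memberships per node, $\Delta\ge C\sigma(\sqrt n+\sqrt{\bar\alpha\log n})$ suffices. In the dense and sparse regimes singled out in [1], no bound on memberships is needed.
- Such communities may coexist with those treated in [1]. The recovery guarantee of [1] is a special case of ours.
- We prove lower bounds on the number of pure pairs and on the margin.

**Related work:** Abbe and Sandon [2] obtain sharp thresholds for a fixed number of overlapping communities by treating each membership pattern as a block. Arora et al. [3] allow arbitrary memberships under a gap assumption, of which our margin is an additive form. Göbel, Ruff and Schiller [4] use sum-of-squares to recover randomly placed overlapping cliques. Guarantees for additive and mixed membership models rely on a Dirichlet prior [5], [6], on pure nodes [7], [8], or on sufficiently scattered memberships [9]. Basu and Seshadhri [10] approximately recover triangle-rich subgraphs that have a "sole member".

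We borrow several tools. Degree ordering and reference sets come from [1], and graph cloning from [11]. Rounding a pseudo-expectation by conditioning is standard in list decoding [12], [13]. Lemma 1 uses the core-and-random-coloring idea from work on sunflowers [14], and one case of Lemma 3 uses subspace enumeration [15]. Edges lying in a unique maximal clique are used in clique cover reduction rules [16].

**Basic notations and definitions:** The node set is $V=[n]$, and the communities are $V_1,\dots,V_K$. Their sizes are $\alpha_k$, with minimum $\alpha$ and maximum $\bar\alpha$. Put $C_i=\{k:i\in V_k\}$. The pure nodes of $V_k$ form the set $U_k=\{i:C_i=\{k\}\}$, and $\Gamma=\sum_k|U_k|$. A node is *mixed* if $|C_i|\ge2$ and an *outlier* if $C_i=\emptyset$.

The *hidden graph* $H$ joins nodes that share a community. Its closed neighborhoods are $N(i)$. Put
$$B_{ij}=\mathbf 1\{j\notin N(i)\},\qquad m_S(i)=|S\setminus N(i)|=\sum_{j\in S}B_{ij}.$$
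We write $\oplus$ for symmetric difference, $\|\cdot\|$ for the spectral norm, and $M_W$ for a principal submatrix. The letter $C$ denotes one sufficiently large constant.

**Organization:** Section II gives the algorithm and Section III its guarantees. Section IV works out two examples. Proofs are in Section V, and Section VI concludes.

## II. Algorithm Description

As in [1], the densities $p,q$ are given. The algorithm also receives the parameters $\Delta,\gamma,\beta$ and the applicable case of (B3), with its parameters, from Section III-A. It is not given $K$.

### A. Overlapping Community Detection

The observed graph $G$ is first converted into six independent symmetric matrices with mean $B$. The **first step** lists the communities that have a margin. The **second step** finds those that rely on pure nodes. The **third step** discards spurious sets.

**Algorithm 1** $DetectByPairs$

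1. Form $M^{(1)},\dots,M^{(6)}$ from $G$ as in Lemma 2.
2. Compute candidates $\mathcal S$ from $M^{(2)}$ (Section II-B). Set $\mathcal L\leftarrow Verify(M^{(3)},\mathcal S,\Delta)$.
3. Set $\mathcal P\leftarrow RemovePure(\mathcal L,\gamma,\beta)$.
4. For $S\in\mathcal L\setminus\mathcal P$, let $\Pi(S)$ be the set of pairs in $S$ that lie in no other member of $\mathcal L\cup\mathcal P$.
5. Output $\mathcal P$, together with each $S\in\mathcal L\setminus\mathcal P$ such that $|\Pi(S)|\ge C\sigma^2\log n$ and $M^{(6)}$ has average at most $1/2$ on $\Pi(S)$.

If there are no communities of pair type (Section III-A), we set $\mathcal L=\emptyset$. If there are none of node type, we set $\mathcal P=\emptyset$.

The subroutine $Verify(M,\mathcal S,\Delta)$ considers each $S\in\mathcal S$ with $|S|\le 2\Delta^2/(C\sigma^2\log n)$. It computes
$$e_S(i)=\sum_{j\in S}M_{ij},\qquad S^*=\{i:e_S(i)\le\Delta/16\}.$$
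It returns $S^*$ if $|S\oplus S^*|\le\Delta/32$ and $e_S(i)\ge15\Delta/16$ for all $i\notin S^*$. Duplicates are merged.

### B. Finding candidates

**Candidates via convex optimization:** We look for $r$ reference sets of size $g$ inside a community, such that each outsider is nearly non-adjacent in $H$ to one of them.

For $t\in[r]$, the Boolean vector $x_t$ encodes the $t$-th reference set. The Boolean variable $z_{t,j}$ says that this set excludes node $j$. Thus $y_j=\prod_t(1-z_{t,j})$ encodes the community. For a set $S$ and a tuple $T=(i_{t,h})_{t\le r,\,h\le3}\in V^{3r}$, define
$$F_M=\sum_{t,j}\Big[y_j\Big(\frac{(Mx_t)_j}{g}\Big)^2+z_{t,j}\Big(1-\frac{(Mx_t)_j}{g}\Big)^2\Big],$$
$$\delta_S=\sum_{j\in S}(1-y_j)+\sum_{j\notin S}y_j,\qquad w_T=g^{-3r}\prod_{t,h}x_{t,i_{t,h}}.$$

Polynomials are reduced using $x_{t,i}^2=x_{t,i}$ and $z_{t,j}^2=z_{t,j}$. Let $\kappa=\Delta/10^4$. Given a list $\mathcal S$, the semidefinite program (CP) asks for a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $8r$ such that

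- (i) $\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}f^2\ge0$ whenever $\deg f\le4r$;
- (ii) $\tilde{\mathbb E}[f\cdot(\sum_ix_{t,i}-g)]=0$ for all $t$, whenever $\deg f<8r$;
- (iii) $\tilde{\mathbb E}F_M\le4\kappa$;
- (iv) $\tilde{\mathbb E}[w_T(\delta_S-256\kappa)]\ge0$ for all $T$ and all $S\in\mathcal S$.

Constraint (iv) removes the solutions already found. No nodes are deleted, so the remaining communities stay intact.

**Algorithm 2** $FindCandidates(M,r,g,\Delta)$

1. Set $\mathcal S\leftarrow\emptyset$.
2. While (CP) has a solution $\tilde{\mathbb E}$, add to $\mathcal S$ the sets $S_T=\{j:\tilde{\mathbb E}[w_Ty_j]>\tilde{\mathbb E}[w_T]/2\}$ for all $T$.
3. Output $\mathcal S$.

Two simpler methods cover cases (a) and (b) of condition (B3) below.

**Dense graphs:** For each pair $u\ne v$, list the set consisting of $u$, $v$ and all other $i$ with
$$\sum_{j\notin\{i,u,v\}}M_{ij}(1-M_{uj})(1-M_{vj})\le3\Delta/4.\tag{1}$$

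**Large margins:** Put $\theta^2=\Delta^3/(2048n)$. Let $\widehat B$ be the part of $M$ with eigenvalues exceeding $2\theta$ in absolute value. In the range of $\widehat B$, take a grid that is a $\theta\sqrt n$-net of the ball of radius $2n^{3/2}$. For each grid point $f$, list $\{i:f_i\le\Delta/2\}$.

### C. Recovering communities with pure nodes

This step adapts the successive removal of [1]. Degrees are computed once, in the whole graph, and $\mathcal L$ is used to screen out mixed nodes.

**Algorithm 3** $RemovePure(\mathcal L,\gamma,\beta)$

1. Set $\hat n(i)=n-\sum_jM^{(1)}_{ij}$. Discard $i$ if $\hat n(i)\le\beta/2$, or if $\hat n(i)>|S|+\beta/2$ for some $S\in\mathcal L$ containing $i$.
2. Queue the other nodes in increasing order of $\hat n$. Set $W\leftarrow\emptyset$ and $\mathcal P\leftarrow\emptyset$.
3. While the queue is nonempty:
   - Move its first node to $W$.
   - Run $Verify(M^{(5)}_W,FindCandidates(M^{(4)}_W,1,\gamma,\gamma),\gamma)$.
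   - If a set $U$ with $|U|\ge\gamma$ is returned, add $\{i\in V:\sum_{j\in U}M^{(5)}_{ij}\le\gamma/2\}$ to $\mathcal P$, and delete its nodes from $W$ and from the queue.
4. Output $\mathcal P$.

## III. Main Results

### A. Sufficient Conditions

**Random graph model.** The communities are arbitrary fixed sets.

(A1) Edges are independent. The edge $ij$ has probability $p$ if $C_i\cap C_j\ne\emptyset$ and $q$ otherwise, where $0<q<p<1$.

**Margins and pure pairs.** A clique $Q$ of $H$ has *margin* $\Delta$ if $|Q|\ge\Delta$ and $m_Q(i)\ge\Delta$ for all $i\notin Q$. Distinct nodes $u,v$ form a *pure pair* of $V_k$ if
$$C_u\cap C_v=\{k\}\quad\text{and}\quad|(N(u)\cap N(v))\setminus V_k|\le\Delta/2.$$
An *$(r,g)$-anchor* of $Q$ consists of sets $X_1,\dots,X_r\subseteq Q$ of size $g$, not necessarily distinct, such that
$$\sum_{j\notin Q}\min_t\big(|X_t\cap N(j)|/g\big)^2\le\Delta/10^4.\tag{2}$$

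A community $V_k$ is of *pair type* if it satisfies the following conditions.

(B1) It has margin $\Delta$, and $\Delta^2\ge C\sigma^2\alpha_k\log n$.

(B2) It has at least $C\sigma^2\log n$ pure pairs.

(B3) Any one of the following holds, with the same choice for all such communities:

- (a) $\Delta\ge C\sqrt{n\log n}/(p-q)^3$;
- (b) $\Delta\ge n/\log^{1/4}n$;
- (c) every node lies in at most $s$ communities, and $\Delta\ge C\sigma\sqrt n$;
- (d) $V_k$ has an $(r,g)$-anchor, and $g\Delta\ge C\sigma^2n$.

**Pure nodes.** A community $V_k$ is of *node type* if

(A3′) $|U_k|\ge\gamma$, where $\gamma\ge C(\sigma\sqrt\Gamma+\sigma^2\log n)$ is an integer.

Only when this type is used do we also assume the following, with $\bar d=\bar\alpha p+(n-\bar\alpha)q$.

(A2′) $|V_k\setminus V_l|\ge\beta$ for all $k\ne l$, where $\alpha\ge\beta\ge C\sqrt{\bar d\log n}/(p-q)$.

### B. Results

The first lemma shows that, with bounded memberships, a margin alone forces reference sets to exist.

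**Lemma 1** *For each $s\ge1$ there is $c_s>0$ with the following property. If every node lies in at most $s$ communities, then each community with margin $\Delta$ has an $(r,g)$-anchor with $r=(s+1)^{s+1}$ and $g=\lceil c_s\Delta\rceil$.*

Anchored cliques can be found from a spectral approximation to $B$, whatever the rest of the graph looks like.

**Theorem 1** *Let $H$ be any graph on $n$ nodes, and suppose $r\|M-B\|^2\le g\Delta/10^4$. Then $FindCandidates$ stops after at most $n^{3r}$ rounds. Every clique $Q$ with an $(r,g)$-anchor satisfies $|Q\oplus S|\le\Delta/32$ for some output set $S$.*

Our main result is the following.

**Theorem 2** *Assume (A1), and suppose every community is of pair type or of node type. Then with probability $1-O(1/n)$, $DetectByPairs$ runs in polynomial time and outputs exactly $\{V_1,\dots,V_K\}$. The constants, including the exponent of the running time, depend only on $s$ in case (c) and on $r$ in case (d). Otherwise they are absolute.*

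**Remark 1** *Theorem 2 of [1] assumes, for all communities,*
$$\beta=\Omega\Big(\frac{\bar d}{p-q}\sqrt{\frac{\log n}{\min(\alpha p,(n-2\alpha)q)}}\Big),\qquad\gamma\ge\max\Big(C_1\sigma\sqrt\Gamma\log^2\Gamma,\ \frac{C_2p^2\log n}{(p-q)^2q}\Big).$$
*For $K\ge2$ and large enough constants these imply (A2′) and (A3′), because $\alpha p\le\bar d$ and $p/q\ge1-q$. That guarantee is thus contained in the case where every community is of node type. Even there, we remove the factors $\log^2\Gamma$ and $p/q$.*

**Remark 2** *For dense graphs with $p-q=\Omega(1)$, it suffices that each community has margin $C'\sqrt{n\log n}$ and $C'\log n$ pure pairs. Nothing else is assumed about the memberships, and the algorithm takes $O(n^4)$ operations.*

**Remark 3** *For sparse graphs with $np\le\log^{5/4}n$, condition (B1) gives $\Delta\ge C\sigma^2\log n\ge(\log n)/p$, so case (b) holds automatically. Again (B1) and (B2) suffice.*

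Pure pairs are exactly what uniqueness requires. Call an edge cover *irredundant* if no member can be dropped.

**Proposition 1** *Suppose the communities form an irredundant cover of the edges of $H$ by maximal cliques. It is the only such cover if and only if each $V_k$ contains distinct $u,v$ with $N(u)\cap N(v)=V_k$.*

The quantitative requirements cannot be weakened by much.

**Proposition 2**

*(i) Let $2\le\sigma^2\le\sqrt n$. Consider the structures with $s=4$ in which every community satisfies (B1) and (B3c) and has at least $\lfloor\sigma^2\log n/100\rfloor$ pure pairs. On this class, the worst-case success probability of every estimator tends to zero.*

*(ii) Let $p=1/2$, $q=1/4$, $12\mid n$, and $\Delta\to\infty$ with $\Delta\le n/24$ an integer. Consider the structures with $K=7$, $s=4$ and $|V_k\setminus V_l|\ge n/12$ for $k\ne l$, in which every community has margin $\Delta$ and at least $\Delta^2$ pure pairs. Suppose a polynomial-time algorithm has worst-case success probability $1-o(1)$ on this class. Then a clique of size $3\Delta$ planted in $G(n/6,1/2)$ can be found in polynomial time with probability $1-o(1)$.*

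For $\Delta=o(\sqrt n)$, the conclusion of (ii) contradicts the planted clique conjecture. So without pure nodes, the overlap condition of [1] cannot replace the margin.

### C. Performance Comparison

To our knowledge, no earlier polynomial-time guarantee for (A1) allows worst-case memberships, no pure nodes, growing $K$, and degrees dominated by noise at the same time.

- The reduction in [2] needs a fixed number of membership patterns, each held by a linear number of nodes. Here a pattern may be held by a single node. In its own regime, [2] gives sharp constants, which we do not.
- The main polynomial-time results of [3] need dense communities, a constant relative gap, and a constant fraction of each node's edges to be community edges. We allow sparse communities, and in dense graphs both the gap and that fraction may be $n^{-1/2+o(1)}$. Unlike [3], we assume random background edges.
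- The results of [4] concern random memberships with $p=1$, and they tolerate adversarial edges. We allow worst-case memberships and $p\to0$. Their instances need not have pure pairs, so neither result contains the other.
- For bounded $s$ and comparable sizes with $\Delta=\Omega(\alpha)$, our size requirement is $\alpha\ge C'(\sigma\sqrt n+\sigma^2\log n)$. When $p=O(q)$, this is the order that convex methods attain for *disjoint* communities [17].

## IV. Examples

We report no numerical experiments. The following constructions illustrate the conditions.

### A. Every node in two communities

Let $K\ge5$, and give each two-element subset of $[K]$ to $\nu$ nodes as their membership set. There are no pure nodes. Each community has size $\alpha=(K-1)\nu$ and margin $\Delta=(K-3)\nu$.

Nodes with memberships $\{k,a\}$ and $\{k,b\}$, $a\ne b$, have $\nu\le\Delta/2$ common $H$-neighbors outside $V_k$. They therefore form a pure pair. Theorem 2 applies once $\alpha\ge C'(\sigma\sqrt n+\sigma^2\log n)$. In dense graphs this allows $K$ of order $\sqrt n$, where each membership pattern has only $O(1)$ nodes.

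### B. A community almost covered by others

Take disjoint sets $Q_1,\dots,Q_4$ of size $\mu$, with union $Q$, and two further disjoint sets $L,R$. For each $a<b$, form a community $V_{ab}$ from $Q_a\cup Q_b$ and $\mu$ new pure nodes. Add $L$ to $V_{12}$ and $V_{34}$, and add $R$ to $V_{13}$ and $V_{24}$. These six communities have margin $\mu$ and at least $\binom\mu2$ pure pairs each.

Now choose nonempty $X\subseteq L$ and $Y\subseteq R$, and add the community $V_*=Q\cup X\cup Y$. Every node has at most four memberships, and the following hold.

1. Adding $V_*$ changes $H$ exactly on $X\times Y$, since $Q\cup L$ and $Q\cup R$ were already cliques.
2. Every $(u,v)\in X\times Y$ has $N(u)\cap N(v)=V_*$ and is a pure pair.
3. The count $m_{V_*}(i)$ is at least $2\mu$ for pure nodes, equals $|Y|$ on $L\setminus X$, and equals $|X|$ on $R\setminus Y$.

Take $X=L$, $Y=R$ and $\mu=\Theta(n)$ in a dense graph. Theorem 2 recovers $V_*$ as soon as $|L||R|\ge C'\log n$, although all its other $\Theta(n^2)$ pairs lie in other communities.

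## V. Proofs

We use $\sigma^2\ge1/(p-q)$, which follows from $p(1-q)\ge p-q$. Since $\alpha_k\ge\Delta$, condition (B1) implies $n\ge\Delta\ge C\sigma^2\log n$.

**Lemma 2** *From $G$ one can sample independent symmetric matrices $M^{(1)},\dots,M^{(6)}$, each with mean $B$, zero diagonal, and independent entries above the diagonal. These entries have variance at most $36\sigma^2$, and $|M_{ij}|$ and $|1-M_{ij}|$ are at most $6/(p-q)\le6\sigma^2$.*

*Proof:* Put $\rho=(p-q)/6$ and $q_h=q+h\rho$. On $\{0,1\}^6$ let $P_1=\bigotimes_{h=1}^6\mathrm{Ber}(q_h)$ and $P_0=\bigotimes_{h=1}^6\mathrm{Ber}(q_{h-1})$. The extreme likelihood ratios telescope, so $(1-p)/(1-q)\le P_1/P_0\le p/q$. Hence
$$R_1=\frac{(1-q)P_1-(1-p)P_0}{p-q},\qquad R_0=\frac{pP_0-qP_1}{p-q}$$
are probability distributions. They satisfy $pR_1+(1-p)R_0=P_1$ and $qR_1+(1-q)R_0=P_0$.

For each pair $ij$, independently draw $(A^{(h)}_{ij})_{h\le6}$ from $R_1$ if $ij$ is an edge of $G$, and from $R_0$ otherwise. Then $M^{(h)}_{ij}=(q_h-A^{(h)}_{ij})/\rho$ has the stated properties. ∎

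Let $M$ be any of these matrices, and let $C_0$ denote a large absolute constant. For a fixed set $\Pi$ of pairs, Bernstein's inequality gives, with probability at least $1-2e^{-\xi}$,
$$\Big|\sum_{ij\in\Pi}(M-B)_{ij}\Big|\le C_0\big(\sigma\sqrt{|\Pi|\xi}+\sigma^2\xi\big).\tag{3}$$

We also use [18, Corollary 3.12 and Remark 3.13]. Let $E$ be a symmetric matrix of order at most $n$ with independent centered entries bounded by $b$, and with row sums of variances at most $v^2$. Then $\Pr(\|E\|\ge cv+t)\le ne^{-t^2/(cb^2)}$ for an absolute constant $c$. Hence, for fixed $W\subseteq V$, with probability at least $1-n^{-5}$,
$$\|(M-B)_W\|^2\le C_0\sigma^2(|W|+\sigma^2\log n).\tag{4}$$

### Proof of Lemma 1

*Proof:* Put $\pi=(s+1)^{-s}$, $\epsilon=\pi^2/(8s(s+1))$ and $c_s=\pi\epsilon^s/2$. Fix a community $V_k$ with margin $\Delta$.

*Claim.* Let $Y\subseteq V_k$ with $|Y|\ge\Delta$. There are a set $Z$, contained in $C_u$ for some $u\in Y$, and $s+1$ subsets of $Y$ of size $g$, with the following property. If $i\notin V_k$ and $C_i\cap Z=\emptyset$, then one of these subsets is disjoint from $N(i)$.

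To prove this, write $Y_Z=\{u\in Y:Z\subseteq C_u\}$. Choose $Z$ maximal under inclusion subject to $|Y_Z|\ge\epsilon^{|Z|}|Y|$. Then $Y_Z\neq\emptyset$, so $|Z|\le s$. By maximality, each community outside $Z$ contains fewer than $\epsilon|Y_Z|$ nodes of $Y_Z$.

Color the communities outside $Z$ independently and uniformly with $s+1$ colors. Let $X_t$ be the set of $u\in Y_Z$ for which all of $C_u\setminus Z$ has color $t$. Then $\mathbb E|X_t|\ge\pi|Y_Z|$. The events $u\in X_t$ and $v\in X_t$ are independent unless $u,v$ share a community outside $Z$. Thus $\operatorname{Var}|X_t|\le s\epsilon|Y_Z|^2$, and Chebyshev's inequality gives
$$\Pr\big(|X_t|<\pi|Y_Z|/2\big)\le\frac{4s\epsilon}{\pi^2}=\frac1{2(s+1)}.$$
Some coloring therefore has $|X_t|\ge c_s\Delta$ for all $t$. Shrink each $X_t$ to size $g$. If $i\notin V_k$ and $C_i\cap Z=\emptyset$, some color $t$ does not occur on $C_i$, and then $X_t\cap N(i)=\emptyset$. This proves the claim.

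Now build a tree whose vertices are labeled by sets $J\subseteq[K]$, with root $\emptyset$. Put $Y(J)=V_k\setminus\bigcup_{l\in J}V_l$. If $|Y(J)|\ge\Delta$, apply the claim to $Y(J)$, obtaining $Z(J)$ and $s+1$ sets. If also $|J|<s$, give $J$ the children $J\cup\{l\}$ for $l\in Z(J)$. Since $Z(J)\cap J=\emptyset$, the tree has at most $\sum_{d=0}^ss^d\le(s+1)^s$ vertices. We collect at most $r$ sets, and repeat one if necessary to have exactly $r$.

Given $i\notin V_k$, descend from the root while keeping $J\subseteq C_i$. At each such vertex, $Y(J)\supseteq V_k\setminus N(i)$ has at least $\Delta$ nodes, so the claim was applied. If $C_i\cap Z(J)=\emptyset$, a collected set misses $N(i)$. Otherwise pick $l\in C_i\cap Z(J)$. Then $|J|<|C_i|\le s$, and we move to the child $J\cup\{l\}$. The descent must stop, so every term in (2) is zero. ∎

### Proof of Theorem 1

*Proof:* A nonnegative function of at most $4r$ Boolean variables is the square of a polynomial of degree at most $4r$. By (i), $\tilde{\mathbb E}$ is nonnegative on it. We call this *local positivity*.

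*Step 1: comparing $M$ and $B$.* Let $\tilde{\mathbb E}$ satisfy (i) and (ii). Put $a_{tj}=(Mx_t)_j/g$ and $e_{tj}=((M-B)x_t)_j/g$. Then
$$2F_M+2\sum_{t,j}e_{tj}^2-F_B=\sum_{t,j}\big[y_j(a_{tj}+e_{tj})^2+z_{t,j}(1-a_{tj}-e_{tj})^2+2(1-y_j-z_{t,j})e_{tj}^2\big].$$
Each of $y_j$, $z_{t,j}$ and $1-y_j-z_{t,j}$ equals its own square. So the right side is a sum of squares of polynomials of degree at most $r+1$.

Also, $\|M-B\|^2\sum_ix_{t,i}^2-g^2\sum_je_{tj}^2$ is a positive semidefinite quadratic form. With (ii) this gives $\tilde{\mathbb E}\sum_{t,j}e_{tj}^2\le r\|M-B\|^2/g\le\kappa$. The argument is symmetric in $M$ and $B$, so
$$\tilde{\mathbb E}F_B\le2\tilde{\mathbb E}F_M+2\kappa,\qquad\tilde{\mathbb E}F_M\le2\tilde{\mathbb E}F_B+2\kappa.\tag{5}$$
In particular, every solution of (CP) has $\tilde{\mathbb E}F_B\le10\kappa$.

*Step 2: three nodes per reference set determine the solution.* For a tuple $T$ and a node $j$, write $b_{th}=B_{j,i_{t,h}}$. Let $D_T$ be the set of $j$ such that $b_{t1}+b_{t2}+b_{t3}\le1$ for every $t$. The algorithm does not know $D_T$, but this set depends only on $H$ and $T$. For all Boolean values of the variables,
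$$y_j\mathbf 1\{j\notin D_T\}+(1-y_j)\mathbf 1\{j\in D_T\}\le\sum_t\sum_{h<h'}\big[y_jb_{th}b_{th'}+z_{t,j}(1-b_{th})(1-b_{th'})\big].$$
Indeed, if $j\notin D_T$, some triple contains two ones. If $j\in D_T$ and $y_j=0$, then some $z_{t,j}=1$, and the $t$-th triple contains two zeros.

After multiplication by $w_T$, this inequality involves at most $4r$ variables, so $\tilde{\mathbb E}$ preserves it. Sum over $j$ and $T$. The positions $(t,h)$ and $(t,h')$ produce $((Bx_t)_j/g)^2$ or, using (ii), $(1-(Bx_t)_j/g)^2$. Every other position produces a factor $\sum_ix_{t',i}/g$, which (ii) replaces by $1$. Therefore
$$\sum_T\tilde{\mathbb E}[w_T\delta_{D_T}]\le3\tilde{\mathbb E}F_B\le30\kappa,\qquad\sum_T\tilde{\mathbb E}w_T=1.\tag{6}$$
All summands are nonnegative by local positivity.

*Step 3: each round uses up a tuple.* Call $T$ *good* in a round if
$$\tilde{\mathbb E}w_T\ge n^{-3r}/2\quad\text{and}\quad\tilde{\mathbb E}[w_T\delta_{D_T}]\le60\kappa\,\tilde{\mathbb E}w_T.$$
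The tuples meeting the first condition have total weight at least $1/2$. By (6), every round has a good tuple.

For a good $T$, the numbers $\tilde{\mathbb E}[w_Ty_j]/\tilde{\mathbb E}w_T$ lie in $[0,1]$. Their $\ell_1$ distance from the indicator of $D_T$ is at most $60\kappa$. Rounding at $1/2$ gives $|S_T\oplus D_T|\le120\kappa$.

The polynomial $\delta_{D_T}-\delta_{S_T}+|S_T\oplus D_T|$ is a sum of terms $2y_j$ and $2(1-y_j)$. By local positivity and (iv), every later solution $\tilde{\mathbb E}'$ satisfies
$$\tilde{\mathbb E}'[w_T\delta_{D_T}]\ge136\kappa\,\tilde{\mathbb E}'w_T.$$
So $T$ is never good again. There are at most $n^{3r}$ rounds and at most $n^{6r}$ output sets.

*Step 4: no anchored clique is missed.* Let $X_1,\dots,X_r$ be an anchor of $Q$. Set $x_t=\mathbf 1_{X_t}$. For each $j\notin Q$, set $z_{t,j}=1$ for one $t$ attaining the minimum in (2). Set all other $z$ variables to zero. Then $y=\mathbf 1_Q$, and $F_B\le\kappa$ by (2).

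Evaluation at this point satisfies (i) and (ii), and it satisfies (iii) by (5). At termination (CP) is infeasible, so (iv) must fail. Hence $|Q\oplus S|<256\kappa<\Delta/32$ for some $S\in\mathcal S$. ∎

*Precision.* In our applications the entries of $M$ are at most $6n$ in absolute value. In time $n^{O(r)}$, the ellipsoid method either establishes infeasibility or satisfies (CP) within $2^{-n}$. The proof combines $n^{O(r)}$ constraints with coefficients $n^{O(r)}$, and divides only by weights at least $n^{-3r}/2$. Thus the constants $60$, $120$ and $136$ change by $o(1)$, and the conclusions stand.

The proof of Theorem 2 needs four more lemmas. In cases (a) and (b), put $r=1$. In case (c), take $r,g$ from Lemma 1.

**Lemma 3** *With probability $1-O(n^{-2})$, the list $\mathcal S$ in Algorithm 1 has at most $n^{6r}$ members, and each community $V_k$ of pair type satisfies $|V_k\oplus S|\le\Delta/32$ for some $S\in\mathcal S$.*

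*Proof:* Write $M=M^{(2)}$. By (4) we may assume $\|M-B\|^2\le2C_0\sigma^2n$. Case (d) then follows from Theorem 1. Case (c) reduces to (d) by Lemma 1, since $g\Delta\ge c_sC^2\sigma^2n\ge C\sigma^2n$.

In case (a), the terms of (1) are independent and bounded by $216/(p-q)^3$. The mean of their sum is within $3$ of $m_{N(u)\cap N(v)}(i)$. By Hoeffding's inequality and a union bound, every such sum differs from this count by less than $\Delta/4$. For a pure pair of $V_k$, the count is at most $\Delta/2$ on $V_k$ and at least $\Delta$ outside it. So $V_k$ itself is listed.

In case (b), we have $\sigma^2\le n/(C\log n)$ and $\theta^2\ge n^2/(2048\log^{3/4}n)$. Hence $\|M-B\|\le\theta$ and $\|\widehat B-B\|\le3\theta$. By Weyl's inequality,
$$\operatorname{rank}\widehat B\le\|B\|_F^2/\theta^2\le2048\log^{3/4}n.$$
The grid therefore has $\exp(O(\log^{3/4}n\log\log n))=n^{o(1)}$ points. One of them is within $\theta\sqrt n$ of $\widehat B\mathbf 1_{V_k}$, and hence within $4\theta\sqrt n$ of $B\mathbf 1_{V_k}$. The latter vector is zero on $V_k$ and at least $\Delta$ elsewhere. Thresholding makes at most $64\theta^2n/\Delta^2=\Delta/32$ errors. ∎

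Call $S$ a *$\Delta$-block* if $m_S(i)\le\Delta/8$ for all $i\in S$ and $m_S(i)\ge7\Delta/8$ for all $i\notin S$. For an induced subgraph $H[W]$, blocks and margins refer only to nodes of $W$.

**Lemma 4** *Fix $W\subseteq V$ and a family $\mathcal S$ of at most $n^{6r}$ subsets of $W$, both independent of $M$. Let $\Delta\ge C\sigma^2\log n$. With probability $1-O(n^{-5})$, $Verify(M_W,\mathcal S,\Delta)$ returns only $\Delta$-blocks of $H[W]$. On the same event it returns every clique $Q$ of $H[W]$ that has margin $\Delta$, has $|Q|\le\Delta^2/(C\sigma^2\log n)$, and satisfies $|Q\oplus S|\le\Delta/32$ for some $S\in\mathcal S$.*

*Proof:* Apply (3) with $\xi=(6r+6)\log n$. For large $C$, we get $|e_S(i)-m_S(i)|\le\Delta/32$ for every $i$ and every $S$ passing the size test. If $S^*$ is returned, then $|m_{S^*}(i)-e_S(i)|\le\Delta/16$ for all $i$, so $S^*$ is a block.

If $Q$ and $S$ are as stated, then $S$ passes the size test. Moreover $e_S\le\Delta/16$ on $Q$ and $e_S\ge15\Delta/16$ outside $Q$. So $S^*=Q$ is returned. ∎

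**Lemma 5** *Let $S$ be a $\Delta$-block of $H$. If $|S\setminus V_k|\le3\Delta/4$, then $V_k\subseteq S$. If $V_k$ has margin $\Delta$ and $S$ contains a pure pair of $V_k$, then $S=V_k$.*

*Proof:* In the first case, each $i\in V_k$ has $m_S(i)\le|S\setminus V_k|<7\Delta/8$, so $i\in S$. If $S$ contains a pure pair $u,v$, then
$$|S\setminus V_k|\le m_S(u)+m_S(v)+|(N(u)\cap N(v))\setminus V_k|\le3\Delta/4.$$
So $V_k\subseteq S$. Each $i\in S$ now has $m_{V_k}(i)\le m_S(i)<\Delta$, which forces $i\in V_k$. ∎

**Lemma 6** *Suppose the node type is used. Condition on a list $\mathcal L$ that consists of $\Delta$-blocks and contains every community of pair type. With probability $1-O(n^{-2})$, $\mathcal P$ consists of communities and contains every community of node type.*

*Proof:* The estimate $\hat n(i)$ has mean $|N(i)|$. It equals a constant plus $1/\rho$ times the degree of $i$ in $A^{(1)}$. If $|N(i)|\le2\bar\alpha$, this degree has variance at most $2\bar d$. Also $\bar d\ge\gamma p\ge\log n$. By Bernstein's inequality and (A2′), all such nodes satisfy $|\hat n(i)-|N(i)||\le\beta/4$. By stochastic domination, all other nodes satisfy $\hat n(i)\ge2\bar\alpha-\beta/4$. These statements fail with probability $O(n^{-2})$.

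A mixed node of $V_k$ has $|N(i)|\ge\alpha_k+\beta$, and $\alpha_k+\beta\le2\bar\alpha$. Hence
$$|\hat n(u)-\alpha_k|\le\beta/4\quad(u\in U_k),\qquad\hat n(v)\ge\alpha_k+3\beta/4\quad(v\in V_k\text{ mixed}).\tag{7}$$

Line 1 of Algorithm 3 therefore discards all outliers and all mixed nodes of communities of pair type. It discards no pure node $u\in U_k$. Indeed, $\hat n(u)\ge3\beta/4$. If $u\in S\in\mathcal L$, then $|S\setminus V_k|=m_S(u)\le\Delta/8$, so Lemma 5 gives $|S|\ge\alpha_k\ge\hat n(u)-\beta/4$.

Consider the *ideal run*, which records and deletes $V_k$ exactly when $W$ first contains $\gamma$ nodes of $U_k$. This run depends only on $M^{(1)}$ and $\mathcal L$. A node of $U_k$ is deleted only with $V_k$, so every community of node type is recorded.

A mixed node $v$ in the queue belongs to some $V_k$ of node type. By (7), all of $U_k$ precedes $v$, so $v$ is deleted before it can enter $W$. Thus, at each call, $|W|\le\Gamma$ and $H[W]$ is a disjoint union of the cliques $U_k\cap W$. All have size below $\gamma$, except possibly one of size exactly $\gamma$.

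We now check that the subroutines reproduce each ideal step. The matrices $M^{(4)},M^{(5)}$ are independent of the ideal run. By (4) and (A3′), Theorem 1 applies on $W$ with $r=1$ and $g=\Delta=\gamma$. A clique $U_k\cap W$ of size $\gamma$ has margin $\gamma$ in $H[W]$ and is its own anchor. By Lemma 4 it is returned.

Conversely, let $U$ be a $\gamma$-block of $H[W]$ with $|U|\ge\gamma$. The clique of any one member contains all but at most $\gamma/8$ nodes of $U$. A member of $U$ outside that clique would have $m_U\ge7\gamma/8$, which is impossible. So $U$ is the clique of size $\gamma$.

Finally, for this $U\subseteq U_k$, the count $m_U(i)$ is $0$ on $V_k$ and $\gamma$ elsewhere. By (3), the recorded set is $V_k$. A union bound over at most $n$ ideal steps shows that the actual and ideal runs agree. ∎

### Proof of Theorem 2

*Proof:* By Lemmas 3 and 4, $\mathcal L$ consists of $\Delta$-blocks and contains every community of pair type. By Lemma 6, $\mathcal P$ consists of communities and contains all those of node type. Condition on these lists, which are independent of $M^{(6)}$. Let $S\in\mathcal L\setminus\mathcal P$.

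Suppose $S$ is a community. Then it is of pair type. Its pure pairs lie in no other community by definition, and in no other block by Lemma 5. Hence $|\Pi(S)|\ge C\sigma^2\log n$, and $B=0$ on $\Pi(S)$.

Suppose $S$ is not a community. Every edge of $H$ lies in a community, and every community belongs to $\mathcal L\cup\mathcal P$. Hence $B=1$ on $\Pi(S)$.

The sets $\Pi(S)$ are disjoint, so at most $n^2$ are nonempty. By (3) with $\xi=4\log n$, each one of size at least $C\sigma^2\log n$ has an $M^{(6)}$-average within $1/4$ of its mean. Line 5 of Algorithm 1 therefore outputs exactly the communities.

The total failure probability is $O(1/n)$. All lists and programs have size $n^{O(r)}$, and there are $n^{O(r)}$ rounds in total. ∎

### Proof of Proposition 1

*Proof:* For an edge $uv$ of $H$, the set $N(u)\cap N(v)$ is the union of the maximal cliques containing $uv$. So the condition on $V_k$ says that some edge lies in $V_k$ and in no other maximal clique.

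If this holds for all $k$, every cover by maximal cliques includes all the $V_k$, and an irredundant one includes nothing else. If it fails for $V_k$, the other maximal cliques cover all edges. They contain an irredundant cover that omits $V_k$. ∎

### Proof of Proposition 2

*Proof:* (i) Put $\ell=\lfloor\sigma^2\log n/100\rfloor$. Take $\lfloor n^{0.1}\rfloor$ disjoint copies of the construction in Section IV-B, with $\mu=\lfloor n^{0.9}/11\rfloor$, $|L|=1$ and $|R|=\ell$. The remaining nodes are outliers. In each copy, an independent fair coin decides whether $V_*=Q\cup L\cup R$ is present. For large $n$, every outcome lies in the stated class with $\Delta=\mu$.

Each coin affects only $\ell$ edge variables, and these sets of variables are disjoint. The Hellinger affinity of $\mathrm{Ber}(p)$ and $\mathrm{Ber}(q)$ is at least
$$1-\frac{(p-q)^2}{2}\Big(\frac1p+\frac1{1-q}\Big)\ge1-\sigma^{-2}\ge e^{-2/\sigma^2}.$$
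By Le Cam's inequality, the Bayes error for one coin is at least a quarter of the squared affinity of the two product laws. It is thus at least $e^{-4\ell/\sigma^2}/4\ge n^{-0.04}/4$. By independence, any estimator gets all coins right with probability at most $(1-n^{-0.04}/4)^{\lfloor n^{0.1}\rfloor}$, which tends to zero.

(ii) Put $\mu=n/12$, and split the nodes of the planted clique instance into fixed halves $L,R$. With probability $1-o(1)$, the clique meets them in sets $X,Y$ of size at least $\Delta$.

Build the construction of Section IV-B on these halves. Keep each $L$–$R$ edge of the instance with probability $1/2$. This gives edge probability $1/2$ on $X\times Y$ and $1/4$ on the rest of $L\times R$. All other edge probabilities do not depend on $X,Y$, so we sample those edges afresh.

The result obeys (A1) for a structure in the stated class. The only community containing $Q$ is $Q\cup X\cup Y$, so recovering it reveals the clique. ∎

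## VI. Conclusion

Exact recovery in the overlapping block model does not require pure nodes. A margin makes it possible to list the communities, and $O(\sigma^2\log n)$ pure pairs per community separate them from spurious sets. This extends the guarantee of [1] to structures in which every node is mixed.

We do not know whether a margin of order $\sigma\sqrt{n\log n}$ and (B2) suffice without (B3), at intermediate densities with unbounded memberships. Our constants are not sharp, and the convex program has high degree. A practical version, and one that learns its parameters from the graph, remain open.
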